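# LIMITS OF UNIFORM EPSILON-DOMINATION FOR COMPONENT-WISE SHRINKAGE ESTIMATORS OF A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

In this paper we ask how closely one estimator can approach the best component-wise estimator of a normal mean when nothing is assumed about the mean vector. Theorem 6.1 of Serdobolskii [1] asserts a remainder that decreases as a power of the dimension, uniformly over all populations. We show that no estimator has this property. We then leave the means unrestricted and bound the oscillation of the estimation function instead. For a full scale of such classes we find the smallest possible remainder up to constant factors, including its logarithmic part.

Let $\bar{\mathbf x}$ be the mean of $N$ observations from $\mathbf N(\mu,I)$ in $\mathbb R^n$. Put $X=\sqrt N\bar{\mathbf x}$ and $\theta=\sqrt N\mu$, so that $X_i=\theta_i+Z_i$ with independent standard normal $Z_i$. The risk of an estimator is $R(\widehat\theta)=n^{-1}\mathbf E|\widehat\theta-\theta|^2$. The risks in [1] are these multiplied by $n/N$, so our statements cover every sample size.

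Let $\mathfrak K_1$ be the class of measurable functions with $|\varphi(t)|\le c|t|$ for some $c$, and let $R(\varphi)$ be the risk of $(\varphi(X_1),\dots,\varphi(X_n))$. For $\mathfrak K\subset\mathfrak K_1$, the limit of uniform domination is

$$\varepsilon_n(\mathfrak K)=\inf_{\widehat\theta}\ \sup_{\theta\in\mathbb R^n}\Big[R(\widehat\theta)-\inf_{\varphi\in\mathfrak K}R(\varphi)\Big],$$

where $\widehat\theta$ ranges over all estimators.

Call $g(t)=t-\varphi(t)$ the *shrinkage function*. For $a>0$, let $\nu(a)$ be the number of connected components of $\{g>a\}$ plus that of $\{g<-a\}$. Define

$$V_p(g)=\int_0^\infty pa^{p-1}\nu(a)\,da,\qquad \mathfrak K(p,V)=\{\varphi\in\mathfrak K_1:\ V_p(g)\le V\}.$$

If $g$ consists of separate unimodal humps of absolute heights $h_j$, then $V_p=\sum h_j^p$. If $g$ is continuous and vanishes at infinity, then $2V_p$ is the total variation of $|g|^p$, by Banach's indicatrix theorem. Thus $p=1$ corresponds to shrinkage of bounded variation.

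Our main result is that, for all $p>0$ and $1\le V\le n$, the quantity $\varepsilon_n(\mathfrak K(p,V))$ equals $\Psi_p(V/n)$ up to factors depending only on $p$, where

$$\Psi_p(x)=\begin{cases}x^{4/(5+p)}\,[\ln(e/x)]^{(5-p)/(5+p)},&0<p\le1,\\[2pt] [x\ln(e/x)]^{2/(2+p)},&1\le p\le2,\\[2pt] x^{1/p},&p>2.\end{cases}\tag{1}$$

A single estimator attains all these orders without knowing $p$ or $V$.

**Remark 1.** Rates against the best component-wise estimator are known when the means are bounded or satisfy tail conditions [2–4]. For independent random means, sharp rates under such conditions are given in [5–7]. Risk estimates are minimized over monotone or bounded-variation rules in [8] and over Bayes rules in [9], again with conditions on the means for this benchmark. Without such conditions, the classical results concern parametric families: the remainder is $O(1/n)$ for linear shrinkage [1, Remark 1], and $n^{-1/2}$ times logarithms for soft thresholds [10]. Monotone scores of general densities are studied in [11, 12]. We know of no earlier determination of $\varepsilon_n(\mathfrak K(p,V))$, even for $p=1$.

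Several ingredients come from elsewhere. The exponents $2/(2+p)$ and $1/p$ also occur in misspecified regression [13]. Lemma 2 uses high-frequency perturbations of a prior with Assouad's method, as in [5], and distant copies of one problem, as in [7]. Lemma 3(i) is a form of the level-set description of total variation minimization [14]. The estimator draws on excess-mass methods [15], Fourier kernels [2] and offset symmetrization [16].

Below, $c$ and $C$ are positive numerical constants that may change from line to line, while $c_p$ and $C_p$ depend only on $p$. The standard normal density is $\phi$.

## Populations That Limit the Domination

We first consider widely separated means.

**LEMMA 1.** *We have $\varepsilon_n(\mathfrak K_1)=1$ for every $n$. If $0<h\le1/2$ and $\mathfrak K$ contains all $\varphi\in\mathfrak K_1$ with $|g|\le h$ and $\nu\le2n$, then $\varepsilon_n(\mathfrak K)\ge h/4$.*

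*Proof.* Let $B\ge1$, and let $\theta$ range over the cube $|\theta_i-5Bi|\le B$, $i=1,\dots,n$. By the van Trees inequality, every estimator has maximum risk at least $(1+\pi^2/B^2)^{-1}$ on this cube.

For $\theta$ in the cube, take $g(t)=t-\theta_i$ when $|t-\theta_i|\le B$, and $g=0$ elsewhere. Then $\varphi\in\mathfrak K_1$ and $R(\varphi)\to0$ as $B\to\infty$, uniformly on the cube. Hence $\varepsilon_n(\mathfrak K_1)\ge1$. The estimator $X$ gives equality.

Next take $g(t)=h\operatorname{sign}(t-\theta_i)$ when $|t-\theta_i|\le1$, and $g=0$ elsewhere. Uniformly on the cube,

$$R(\varphi)\to1-4h(\phi(0)-\phi(1))+h^2\,\mathbf P(|Z_1|\le1)\le1-h/4 .\qquad\square$$

The first example contradicts Theorem 6.1 of [1] for large $n$. In the proof of Lemma 6.4 there, the last integral is evaluated as though all the means were zero.

The second construction hides small oscillations in the distribution of the means.

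**LEMMA 2.** *Let $q\ge 1$ and $m\ge8q$ be integers, and put $\omega=[\frac12\ln(m/q)]^{1/2}$. Suppose that $q/\omega$ exceeds a sufficiently large numerical constant and that one of the following holds:*

*(a) $m\ge q^5$, $p>0$, and $W=(\omega/q)^p$;*

*(b) $m\le q^3$, $p\ge1$, and $W=q(\omega^2q/m)^{p/2}$.*

*If $V\ge C_p\lceil n/m\rceil W$, then $\varepsilon_n(\mathfrak K(p,V))\ge c\,\omega^2q/m$.*

*Proof.* Fix a nonzero smooth function $\chi\ge0$ supported in $(1/2,1)$. Put

$$\psi(x)=\int\cos(sx)\chi(s)\,ds,\qquad\widetilde\psi(x)=\int\cos(sx)e^{s^2\omega^2/2}\chi(s)\,ds .$$

These are even Schwartz functions with zero integral, and $\widetilde\psi(\omega\,\cdot-z)*\phi=\psi(\omega\,\cdot-z)$. Two integrations by parts give $|\widetilde\psi(x)|\le Ce^{\omega^2}/(1+x^2)$. On $[1,2]$ we have $-\psi'\ge2c_1>0$. Fix $D\ge2$ so large that $\sum_{j\ne0}|\psi'(x-Dj)|\le c_1$ there.

For a small numerical constant $\kappa$, denote

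$$L=\frac{Dq}{\omega},\qquad\rho=\kappa\sqrt{\frac qm},\qquad b(x)=\frac1{1+x^2/L^2},\qquad\pi_*(x)=\frac{b(x)}{\pi L}.$$

For $\sigma\in\{-1,1\}^q$, let

$$\pi_\sigma(x)=\pi_*(x)+\frac\rho L\sum_{1\le|j|\le q}\sigma_{|j|}\widetilde\psi(\omega x-Dj).$$

Note that $\rho e^{\omega^2}=\kappa$, and that $|\omega x-Dj|\ge\omega|x|/2$ when $|x|>2L$. The perturbation is therefore at most $C\kappa b/L$ in absolute value, so $\pi_\sigma$ is a probability density. Its convolution with $\phi$ is $f_\sigma=f_0+s_\sigma$, where

$$f_0=\pi_**\phi,\qquad s_\sigma(x)=\frac\rho L\sum_{1\le|j|\le q}\sigma_{|j|}\psi(\omega x-Dj).$$

The Bayes shrinkage function for $\pi_\sigma$ is $g_\sigma=-f_\sigma'/f_\sigma$.

We first bound $V_p(g_\sigma)$. For $i=0,1,2$, the decay of $\psi$ and Taylor's formula give

$$|s_\sigma^{(i)}|\le C\rho\omega^ib\,\pi_*,\qquad|(f_0-\pi_*)^{(i)}|\le CL^{-i-2}b\,\pi_* .$$

Thus $f_\sigma=\pi_*(1+d_\sigma)$, where $d_\sigma$ is even and $|d_\sigma^{(i)}|\le C(\rho\omega^i+L^{-i-2})b$. In particular $|d_\sigma|\le1/2$. With $g_*(x)=2x/(L^2+x^2)$, we have $g_\sigma-g_*=-d'_\sigma/(1+d_\sigma)$, and hence

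$$|g_\sigma|\le C(\rho\omega+L^{-1}),\qquad|(g_\sigma-g_*)'|\le C(\rho\omega^2+L^{-4})\,b.\tag{2}$$

In case (a), $\rho\omega^2L^2\le\kappa D^2$, so the second bound in (2) is at most $b/(2L^2)$. The difference $g_\sigma-g_*$ vanishes at zero and at infinity. Integrating from either end gives

$$|g_\sigma-g_*|\le\tfrac12\min(|x|/L^2,\,1/|x|)\le\tfrac12|g_*|.$$

Consequently $V_p(g_\sigma)\le C_pL^{-2}\int|g_*|^{p-1}b\le C_pL^{-p}$.

In case (b), put $h=\omega\sqrt{q/m}\ge1/L$. Then (2) gives $|g_\sigma|\le Ch$ and $\int|g_\sigma'|\le Cqh$. In both cases $V_p(g_\sigma)\le C_pW$.

Now let $\sigma$ be uniformly distributed and, given $\sigma$, draw at most $m$ means independently from $\pi_\sigma$. For any estimator, write $\widehat g_i=X_i-\widehat\theta_i$. Since $g_\sigma(X_i)=\mathbf E(Z_i\mid\sigma,X)$,

$$\mathbf E(\widehat\theta_i-\theta_i)^2=\mathbf E(Z_i-g_\sigma(X_i))^2+\mathbf E(\widehat g_i-g_\sigma(X_i))^2.\tag{3}$$

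Put $g_0=-f_0'/f_0$, so that $|g_0|\le C/L$. The intervals $I_j=\{x:1\le\omega x-Dj\le2\}$, $1\le j\le q$, are disjoint and lie in $[0,2L]$. On $I_j$ we have

$$-\sigma_js_\sigma'\ge c_1\rho\omega/L,\qquad|g_0s_\sigma|\le C\rho/L^2,\qquad c/L\le f_\sigma\le1/L.$$

Since $L$ is large, it follows that

$$\sigma_j(g_\sigma-g_0)=-\sigma_j(s_\sigma'+g_0s_\sigma)/f_\sigma\ge c_1\rho\omega/2\quad\text{on }I_j.$$

The last term of (3) is therefore at least

$$c\rho^2\omega^2\sum_j\mathbf P\big(X_i\in I_j,\ \sigma_j(\widehat g_i-g_0(X_i))\le0\big).$$

Pair $\sigma$ with the vector $\sigma'$ that differs from it only at $j$. Then

$$\int(f_\sigma-f_{\sigma'})^2/f_\sigma\le C\rho^2/(L\omega)\le C\kappa^2/m.$$

So the two laws of the observations other than $X_i$ are within total variation distance $1/2$. The two events corresponding to $\sigma$ and $\sigma'$ cover $\{X_i\in I_j\}$. Each probability in the sum is thus at least $c/(L\omega)\ge c/q$, and the last term of (3) is at least $c\,\omega^2q/m$.

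Finally, divide the $n$ coordinates into $\lceil n/m\rceil$ groups of size at most $m$. Use independent copies of this prior, with signs $\sigma^l$, and shift the means of group $l$ by $lT$. The bound just proved persists, because the other groups only supply independent randomization. The function

$$g(t)=\sum_lg_{\sigma^l}(t-lT)\operatorname{ind}(|t-lT|<T/2)$$

defines a member of $\mathfrak K(p,V)$. It is bounded, and for $i$ in group $l$ it equals $g_{\sigma^l}(X_i-lT)$ at $X_i$ with probability tending to one as $T\to\infty$. Its Bayes risk therefore tends to the first term on the right of (3). This proves Lemma 2. □

**THEOREM 1.** *If $p>0$ and $1\le V\le n$, then $\varepsilon_n(\mathfrak K(p,V))\ge c_p\Psi_p(V/n)$.*

*Proof.* Put $x=n/V$. Lemma 1 with $h=\frac12(2x)^{-1/p}$ settles the case $p>2$. It also settles every $p$ when $x$ is bounded by a constant depending on $p$. We may therefore fix a large constant $B=B(p)$ and then suppose that $x$ is large.

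For $p\le1$, take

$$q=\big\lceil B(x\ln^{p/2}x)^{1/(5+p)}\big\rceil,\qquad m=q^5.$$

Then $\omega^2=2\ln q\le2\ln x$ and $nW/m\le2V/B^5$. Also $W\to0$ as $x\to\infty$. Lemma 2(a) applies and gives the lower bound $cq^{-4}\ln q\ge c_p\Psi_p(1/x)$.

For $1<p\le2$, take

$$z=B(x\ln^{p/2}x)^{2/(2+p)},\qquad m=n,\qquad q=\lfloor n/z\rfloor.$$

For large $x$ we have $z\le n^{2/3}/2$, so $q^3\ge m$ and $z\le m/q\le2z$. Moreover $W\le nz^{-1-p/2}\ln^{p/2}x\le V/B$. Lemma 2(b) gives the lower bound $cz^{-1}\ln z\ge c_p\Psi_p(1/x)$. □

## Level Sets of the Shrinkage Function

To attain these bounds we decompose the risk by levels of $g$. Denote $f(t)=\sum_i\phi(t-\theta_i)$, so that $\int f=n$ and $\int|f'|\le n$. For a function $h$, put

$$\Gamma[h](g)=-\int(2gh'+g^2h),\qquad G_a[h](U)=-\int_U(h'+ah).$$

**Remark 2.** Expanding the square gives $n(1-R(\varphi))=\Gamma[f](g)$. If $h\ge0$ and $g(t)=\int_0^\infty\operatorname{ind}(t\in U_a)\,da$, then

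$$\Gamma[h](g)\ge2\int_0^\infty G_a[h](U_a)\,da,\tag{4}$$

because $g(t)^2\le2\int a\operatorname{ind}(t\in U_a)\,da$. Equality holds for $U_a=\{g>a\}$. The sets in (4) need not be nested, so each level can be estimated separately.

Let $\mathcal U$ be the family of finite unions of compact intervals, with points and the empty set allowed. Write $\#U$ for the number of components and $|U|$ for the length. For $\ell>0$, put $w=f+\ell$, $w(U)=\int_Uw$, and

$$M_a(\tau)=\sup_{U\in\mathcal U}\{G_a[w](U)-\tau\,\#U\}.$$

This is a convex nonincreasing function of $\tau$.

**LEMMA 3.** *Fix $\tau>0$. For each $a>0$ the supremum is attained at a set $U_a$, and the following hold.*

*(i) There is a function $\bar g\ge0$ such that, for every $a>0$ and $U\in\mathcal U$, we have $\bar g\le a$ outside $U_a$ and*

$$G_a[w](U)-\tau\#U\le M_a(\tau)-\int_{U\triangle U_a}|\bar g-a|\,w .$$

*(ii) We have $w(U_a)\le2n+n\ell/(a\tau)$ and, for $0<s<1$,*

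$$\int_{U_a}w^s\le s^{-1}(\#U_a/a)^{1-s}\,w(U_a)^s .$$

*(iii) If $\tau\ge1$ and $U$ is any union of $k$ intervals, then*

$$G_a[f](U)\le M_a(\tau)+C(\tau k+an\ell^{20}\tau^{-19}).$$

*Proof.* It suffices to consider sets whose components $[\alpha,\beta]$ all contribute nonnegatively. Such a set has at most $n/\tau$ components, each with $f(\alpha)\ge\tau$ and length at most $n/(a\ell)$. Compactness gives a maximizer, since merging intervals lowers the penalty. A maximizer has no isolated points.

(i) Put $J(U)=-\int_Uf'-\tau\#U$. On $\mathcal U$ we have

$$J(U\cup U')+J(U\cap U')=J(U)+J(U').$$

For $a<b$, the optimality of $U_b$ and of $U_a$ gives

$$b\,w(U_b\setminus U_a)\le J(U_b)-J(U_a\cap U_b)=J(U_a\cup U_b)-J(U_a)\le a\,w(U_b\setminus U_a).$$

Hence $U_b\subset U_a$. These sets are empty for large $a$. Define $\bar g(t)=\sup\{a:t\in U_a\}$, with $\sup\emptyset=0$, and put $U_0=\mathbb R$. For $0\le a<b$,

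$$J(U\cap U_a)-J(U\cap U_b)=J((U\cap U_a)\cup U_b)-J(U_b)\le b\,w(U\cap U_a\setminus U_b).$$

Summing over finer and finer partitions of the levels gives $J(U)\le\int_U\bar gw$. Summing the inequalities $J(U_b)-J(U_{b'})\ge b\,w(U_b\setminus U_{b'})$, $a\le b<b'$, shows that equality holds for $U=U_a$. Since $\bar g\ge a$ on $U_a$ and $\bar g\le a$ outside it, (i) follows.

(ii) Shortening a component $[\alpha,\beta]$ of $U_a$ cannot increase the criterion. Thus

$$w(t)\ge f(t)\ge f(t)-f(\beta)\ge a\int_t^\beta w,\qquad\alpha\le t\le\beta.\tag{5}$$

Before the first point of the component at which $f\le\ell$, we have $w\le2f$. By (5), the rest of the component has $w$-measure at most $\ell/a$. This gives the first bound. For the second, integrate $w^s\le w\,(a\int_t^\beta w)^{s-1}$ over each component and use concavity.

(iii) Replace each component of $U$ by a closed subinterval of its closure in $[-\infty,\infty]$ that maximizes $G_a[f]$. Discard it if this maximum is at most $1$. On each remaining interval, $f(t)\ge a\int_t^\beta f$ as in (5). Cut the interval at the first point where $f\le1$, if there is one.

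The resulting set $U'\in\mathcal U$ satisfies $G_a[f](U)\le G_a[f](U')+k$. The argument of (ii) gives

$$|U'|\le\int_{U'}f^{1/20}\le C(k/a)^{19/20}n^{1/20}.$$

It remains to note that $G_a[f](U')\le M_a(\tau)+\tau k+a\ell|U'|$ and

$$a\ell|U'|\le C(\tau k)^{19/20}(an\ell^{20}\tau^{-19})^{1/20}.\qquad\square$$

## Estimators of the Level Sets

Assign each index to $S_1$ or $S_2$ by an independent fair coin. For $\omega\ge1$, define

$$K(t)=\frac{\sin40\omega t}{\pi t}\,e^{-18t^2},\qquad\widehat f_r(t)=2\sum_{i\in S_r}K(t-X_i),\qquad f_2(t)=2\sum_{i\in S_2}\phi(t-\theta_i),$$

$$\xi=25\widehat f_1-24\widehat f_2-K*f.$$

Note that $\mathbf E\,\xi(t)=0$.

**LEMMA 4.** *For $r=0,1$, we have $\int|(K*\phi-\phi)^{(r)}|\le Ce^{-2\omega^2}$. If $\ell\ge\omega$ and*

$$Y=\max\big(|\xi|/\sqrt{\omega w},\ |\xi'|/\sqrt{\omega^3w}\big),$$

*then $\mathbf E\int Y^sw\le Cn$ for $2\le s\le100$.*

*Proof.* Let $Z,Z'$ be independent standard normal variables. The Fourier transform of $K$ at $z$ is $\mathbf P(|z+6Z|\le40\omega)$. Fourier inversion and the Cauchy–Schwarz inequality give

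$$|(K*\phi-\phi)^{(r)}(t)|\le\mathbf P(|Z'+6Z|>40\omega)^{1/2}\le e^{-10\omega^2}.$$

The left side is also at most $C\omega e^{-t^2/4}$. Integrating the geometric mean of the two bounds proves the first assertion.

Put $H=\omega^{-2r-1}(K^{(r)})^2$. Then $H\le C\omega$ and $\int H(x)e^{25x^2}dx\le C$. Rosenthal's inequality states that, for independent centered variables and $s\ge2$,

$$\mathbf E\Big|\sum\zeta_i\Big|^s\le C_s\Big[\Big(\sum\mathbf E\zeta_i^2\Big)^{s/2}+\sum\mathbf E|\zeta_i|^s\Big].$$

With $v=s/2$, it gives

$$\mathbf E\,\frac{|\xi^{(r)}|^s}{(\omega^{2r+1}w)^{v}}\,w\le C\big[(H*f)^vf^{1-v}+(\omega/\ell)^{v-1}H*f\big].$$

The second term has integral at most $Cn$. For the first, the subadditivity of $(x,y)\mapsto x^vy^{1-v}$ yields

$$\int f(t-x)^vf(t)^{1-v}dt\le n\int\phi(t-x)^v\phi(t)^{1-v}dt=ne^{v(v-1)x^2/2}.$$

By Minkowski's inequality, the norm of $(H*f)/f$ in $L^v(f\,dt)$ is at most $n^{1/v}\int H(x)e^{(v-1)x^2/2}dx\le Cn^{1/v}$. □

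The next lemma evaluates on $S_2$ a choice made from $S_1$. Let $e$ range over a countable set, and let

$$T[h](e)=T_0(e)+\int(\alpha_eh'+\beta_eh),\qquad T_0(e)\le0,\quad|\alpha_e(t)|,|\beta_e(t)|\le B.$$

Given a penalty $P(e)\ge0$, let $\widehat e$ be the first element in a fixed enumeration that maximizes $T[\widehat f_1]-P$ to within $1$.

**LEMMA 5.** *We have*

$$24\,\mathbf E\,T[f_2](\widehat e)\ge25\sup_e(T[f]-P)-\mathbf E\sup_e(T[f+\xi]-25P)-C(1+Bne^{-2\omega^2}).$$

*Proof.* Since $T$ is affine in $h$,

$$24\,T[\widehat f_2]=25\,(T[\widehat f_1]-P)-(T[K*f+\xi]-25P).$$

Evaluate this identity at $\widehat e$ and take expectations. Given the split and the observations in $S_1$, the mean of $T[\widehat f_2](\widehat e)$ is $T[K*f_2](\widehat e)$. The first bracket has mean at least $\sup(T[K*f]-P)-1$. Lemma 4 removes the convolutions with $K$ at the stated cost. □

We apply Lemma 5 to the sets in $\mathcal U$ with rational endpoints. This restriction does not change the suprema.

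For $\tau>0$, the function $\xi'\operatorname{ind}(|\xi|\le\tau/2)$ is almost everywhere the derivative of $\xi$ clipped at $\pm\tau/2$. Therefore

$$\Big|\int_U\xi'\operatorname{ind}(|\xi|\le\tau/2)\Big|\le\tau\,\#U.\tag{6}$$

The penalty will depend on the level. For $0<\lambda\le1$, put $\Lambda=\ln(e/\lambda)$ and $a_0=(\lambda\Lambda)^{1/4}$. For $a>\lambda$, define

$$\tau_\lambda(a)=\min\Big\{\frac a\lambda\ln^3\frac{ea}\lambda,\ \ \frac{a\Lambda}\lambda,\ \ \frac\Lambda{\sqrt\lambda},\ \ \frac\Lambda{\sqrt\lambda}\Big(\frac{a_0}a\Big)^{3/2}\Big\}.\tag{7}$$

The first two terms determine the minimum for $a\le\sqrt\lambda$, and the last two for $a\ge\sqrt\lambda$.

In the next two lemmas, $n^{-4/5}\le\lambda\le\lambda_0$, where $\lambda_0$ is a small numerical constant. We construct sets $\widehat U_a$ from $\lambda$ and the observations in $S_1$ alone. For any $\varphi\in\mathfrak K_1$, denote

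$$D_a=G_a[f](\{g>a\})-\mathbf E\,G_a[f_2+1](\widehat U_a),\qquad\Pi_\lambda=\lambda n+\int_\lambda^\infty\tau_\lambda(a)\nu(a)\,da.$$

**LEMMA 6.** *There are sets $\widehat U_a$, $\lambda<a\le\sqrt\lambda$, such that $\int_\lambda^{\sqrt\lambda}D_a\,da\le C\Pi_\lambda$ for all $\theta$ and $\varphi$.*

*Proof.* Put $u=a/\lambda$ and $\tau=\tau_\lambda(a)\ge1$. Use the kernel with $\omega^2=\ln(eu)$ if $\ln^3(eu)<\Lambda$, and with $\omega^2=\Lambda$ otherwise. Select $\widehat U_a$ using

$$T[h](U)=-\int_U(h'+a),\qquad P(U)=\tau\#U.$$

Let $m_a=\sup(T[f]-P)$.

Discard each component of $\{g>a\}$ whose left end has $f\le1$, and cut the others at the first point where $f\le1$. This lowers $-\int f'$ by at most $1$ per component and leaves total length at most $n$. Hence

$$G_a[f](\{g>a\})\le m_a+2\tau\nu(a)+an.$$

By (6), $\mathbf E\sup(T[f+\xi]-25P)\le m_a+Q_a$, where

$$Q_a=\mathbf E\int|\xi'|\operatorname{ind}(|\xi|>\tau/2).$$

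Also $G_a[f_2+1]\ge T[f_2]-2an$. Lemma 5 now gives

$$D_a\le2\tau\nu(a)+3an+Q_a+C(1+nu^{-2}).$$

It remains to show that $\int Q_a\,da\le C\lambda n$. By Lemma 4, $\mathbf E\int|\xi\xi'|\le Cn\omega^2$. On the levels with $\ln^3(eu)<\Lambda$, this gives $Q_a\le Cn/(u\ln^2(eu))$, whose integral in $a$ is at most $C\lambda n$. On the other levels, $\xi$ does not depend on $a$ and $\tau=a\Lambda/\lambda$. Integrating first in $a$ gives at most $2\lambda\Lambda^{-1}\mathbf E\int|\xi\xi'|\le C\lambda n$. □

At higher levels the noise is offset by a surplus gained at slightly lower levels.

**LEMMA 7.** *There are sets $\widehat U_a$, $\sqrt\lambda<a\le2\sqrt\Lambda$, such that $\int_{\sqrt\lambda}^{2\sqrt\Lambda}D_a\,da\le C\Pi_\lambda$ for all $\theta$ and $\varphi$.*

*Proof.* Take $\omega=\sqrt\Lambda$, $\gamma=1/20$ and $\ell=\lambda^{-\gamma}$. For integers $j$, put

$$A_j=2^ja_0,\qquad B_j=(A_j/2,A_j]\cap(\sqrt\lambda,2\omega],\qquad\tau_j=\omega^2\lambda^{-1/2}\min(1,2^{-3j/2}).$$

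At most $C\Lambda$ blocks $B_j$ are nonempty, and $\tau_j\le\tau_\lambda(a)$ on $B_j$. For small $\lambda_0$ we have $\ell\ge\omega$ and $a_0\ge8\sqrt\lambda$. On nonempty blocks $A_j<4\omega$, which gives

$$\tau_j\ge\lambda^{-1/8},\qquad A_j\tau_j\ge1,\qquad\text{and}\quad A_j\tau_j\ge\omega^2\lambda^{-1/8}\ \text{ if }j\ge1.\tag{8}$$

For $a\in B_j$, select $\widehat U_a$ using $T[h]=G_a[h+\ell]$ and $P(U)=\tau_j\#U$.

*Step 1: reduction to a noise bound.* Let $U_a^j$ and $\bar g_j$ be given by Lemma 3 for the penalty $3\tau_{j-2}\in[3\tau_j,24\tau_j]$. Denote

$$\eta_1=|\xi'|\operatorname{ind}(|\xi|>\tau_j/2),\qquad\eta_2=A_j|\xi|.$$

By (6),

$$G_a[\xi](U)\le G_a[\xi](U_a^j)+\tau_j(\#U+\#U_a^j)+\int_{U\triangle U_a^j}(\eta_1+\eta_2).$$

Here $\mathbf E\,G_a[\xi](U_a^j)=0$. Also $M_a(3\tau_{j-2})+\tau_j\#U_a^j\le M_a(2\tau_j)$. Lemma 3(i) therefore gives

$$\mathbf E\sup(T[f+\xi]-25P)\le M_a(2\tau_j)+Q_a,\qquad Q_a=\sum_{r=1}^2\mathbf E\int\big(\eta_r-\tfrac12|\bar g_j-a|w\big)_+ .$$

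Put $\Delta_a=M_a(\tau_j)-M_a(2\tau_j)\ge0$ for $a\in B_j$. Lemmas 5 and 3(iii), together with (8) and $\ell\ge1$, yield

$$D_a\le C\tau_j\nu(a)+\frac{Q_a-\Delta_a}{24}+C(1+\omega n\lambda^{11/8}).$$

The last term has integral at most $C\lambda n$. It thus suffices to prove

$$\int Q_a\,da\le\int\Delta_a\,da+C\lambda n.\tag{9}$$

We use the identity $\int_{\mathbb R}(\eta-\frac12|x|w)_+dx=2\eta^2/w$.

*Step 2: terms bounded directly.* For $j\le0$, neither $\eta_1$ nor $\bar g_j$ depends on $j$. The combined contribution of $\eta_1$ from all these blocks is at most

$$2\,\mathbf E\int\eta_1^2/w\le8\omega^4\tau_0^{-2}\,\mathbf E\int Y^4w\le C\lambda n.$$

At most three nonempty blocks have $A_j<8\sqrt\lambda$, and all of them have $j\le0$. In each, $\eta_2$ contributes at most $2A_j^2\omega\,\mathbf E\int Y^2\le C\lambda n\omega/\ell\le C\lambda n$.

There remain the blocks with $A_j\ge8\sqrt\lambda$. We must treat $\eta_2$ in all of them, and $\eta_1$ in those with $j\ge1$.

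*Step 3: the surplus.* For such a block, $B_{j-2}=(A_j/8,A_j/4]$. Let $F$ be one of the sets $U_b^j$, $b\in B_{j-2}$, with the fewest components. Put $k=\#F$ and $\Sigma_j=A_j\tau_jk$. For $b\in B_{j-2}$, convexity gives

$$\Delta_b\ge M_b(2\tau_{j-2})-M_b(3\tau_{j-2})\ge\tau_{j-2}\,\#U_b^j\ge\tau_jk.$$

Consequently,

$$\int_{B_{j-2}}\Delta_b\,db\ge\Sigma_j/8.\tag{10}$$

*Step 4: the noise outside $F$.* There $\bar g_j\le A_j/4$, so $\eta_r$ contributes at most

$$A_j\,\mathbf E\int(\eta_r-A_jw/8)_+\le CA_j^2\,\mathbf E\int\Big(\frac{\eta_r}{A_jw}\Big)^{50}w.$$

We have $\eta_2/(A_jw)\le Y\sqrt{\omega/\ell}$. For $j\ge1$, (8) gives $\eta_1/(A_jw)\le2\lambda^{1/8}Y^2$. By Lemma 4, the sum over all blocks is at most $C\omega^{27}\lambda^{5/4}n\le C\lambda n$.

*Step 5: the noise on $F$.* Hölder's inequality and Lemmas 3(ii) and 4 give, for $2\le s\le2+2\gamma$,

$$\mathbf E\int_FY^sw^\gamma\le\Big(\mathbf E\int Y^{40s}w\Big)^{1/40}\Big(\int_Fw^{1/39}\Big)^{39/40}\le C\,(n\,w(F))^{\gamma/2}\Big(\frac k{A_j}\Big)^{1-\gamma}.$$

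By Lemma 3(ii) and (8), $w(F)\le Cn\ell$ always, and $w(F)\le Cn$ when $j\ge1$.

For $j\ge1$, use $\eta_1^2/w\le\omega^3Y^2(4\omega wY^2/\tau_j^2)^\gamma$. Since $\omega^4/\tau_j^2=2^{3j}\lambda$ and $\omega^3k/A_j=2^{-j/2}\Sigma_j$, Young's inequality gives

$$2\,\mathbf E\int_F\eta_1^2/w\le C(2^{3j}\lambda n)^\gamma(2^{-j/2}\Sigma_j)^{1-\gamma}\le\Sigma_j/16+C2^{-j}\lambda n.$$

For $\eta_2$, use $\eta_2^2/w\le A_j^2\omega Y^2(w/\ell)^\gamma$. This gives

$$2\,\mathbf E\int_F\eta_2^2/w\le C\big(A_j^{2\gamma}\omega\lambda^{-\gamma}\tau_j^{\gamma-1}\big)(\lambda n)^\gamma\Sigma_j^{1-\gamma}.$$

By (8), the first bracket is at most $C\omega^{11/10}\lambda^{11/160}\le C\lambda^\gamma$. The right side is therefore at most $\Sigma_j/16+C\lambda^2n$.

Summing over $j$ and using (10) proves (9). □

## An Estimator Attaining the Limits

The parameter $\lambda$ is removed by aggregation.

**LEMMA 8.** *Let $g_1,\dots,g_d\in L^2(\mathbb R)$ be fixed, with $d\le C\ln(en)$ and $|g_l|\le2\sqrt{\ln(en)}$. Consider $n'\le n$ observations, and form $f$ from their means. There is an estimator of these means whose total squared risk is at most*

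$$n'-\max_l\Gamma[f+\tfrac12](g_l)+Cn^{1/5}.$$

*Proof.* Split the observations at random, and take $\omega^2=\ln(en)$ and $w=f+\frac12$. Select $\widehat g$ among the rational convex combinations of the $g_l$, using $T[h]=\Gamma[h+\frac12]$ and $P=0$. Use $X_i-\widehat g(X_i)$ on $S_2$, and interchange the halves to estimate the means in $S_1$. By symmetry, the total risk is

$$n'-\mathbf E\,\Gamma[f_2](\widehat g)\le n'-\mathbf E\,T[f_2](\widehat g).$$

Let $g^*$ maximize $\Gamma[w]$ on the convex hull, and let $e_r$ be an orthonormal basis of the span of the $g_l$ in $L^2(w\,dt)$. For $g$ in the hull,

$$\begin{aligned}\Gamma[w+\xi](g)-\Gamma[w+\xi](g^*)&\le-\int(g-g^*)^2w-2\int(g-g^*)\Big(\xi'+\frac{g+g^*}2\,\xi\Big)\\&\le\sum_{r,l}\Big(\int e_r(\xi'+g_l\xi)\Big)^2 .\end{aligned}$$

Put $H(t)=e^{-17t^2}$. Then $|K'|+\omega|K|\le C\omega^2H$. By independence and the Cauchy–Schwarz inequality, each square has expectation at most $C\omega^4\int e_r^2\,(H*f)$. Since $H*\phi=c\,\phi^{34/35}$, Hölder's inequality gives

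$$H*f\le Cn^{1/35}f^{34/35}\le Cn^{1/35}w.$$

Thus $\mathbf E\sup T[f+\xi]\le\Gamma[w](g^*)+Cd^2\omega^4n^{1/35}$, and Lemma 5 completes the proof. □

**THEOREM 2.** *For each $n$ there is an estimator $\widehat\theta$ such that, for all $\theta\in\mathbb R^n$, all $\varphi\in\mathfrak K_1$ and all $\lambda\in[n^{-4/5},1]$,*

$$R(\widehat\theta)\le R(\varphi)+C\Big(\lambda+\frac1n\int_\lambda^\infty\tau_\lambda(a)\,\nu(a)\,da\Big).\tag{11}$$

*Proof.* First let $\lambda\le\lambda_0$, and put

$$\widehat g_+(t)=\int_\lambda^{2\sqrt\Lambda}\operatorname{ind}(t\in\widehat U_a)\,da.$$

For any set $U$,

$$G_a[f](U)\le\int(-f'-af)_+\le n\,\mathbf E(Z_1-a)_+.$$

So the omitted levels $a\le\lambda$ and $a>2\sqrt\Lambda$ contribute at most $C\lambda n$. Let $g_+=\max(g,0)$. By (4) and Lemmas 6 and 7,

$$\mathbf E\,\Gamma[f_2+1](\widehat g_+)\ge\Gamma[f](g_+)-C\Pi_\lambda.$$

Reflection of the line gives a function $\widehat g_-\ge0$ with the corresponding property for the negative part of $g$. Put $\widehat g_\lambda=\widehat g_+-\widehat g_-$. Since $\widehat g_\lambda^{\,2}\le\widehat g_+^{\,2}+\widehat g_-^{\,2}$,

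$$\mathbf E\,\Gamma[f_2+1](\widehat g_\lambda)\ge\Gamma[f](g)-C\Pi_\lambda.\tag{12}$$

We have $|\widehat g_\lambda|\le2\sqrt\Lambda$. Comparing $\widehat U_a$ with the empty set bounds $a|\widehat U_a|$ uniformly in $a$, so $\widehat g_\lambda\in L^2(\mathbb R)$. For $\lambda>\lambda_0$, inequality (12) holds with $\widehat g_\lambda=0$, because $\Gamma[f](g)\le n$.

Condition on the split and on the observations in $S_1$. Apply Lemma 8 to the observations in $S_2$, taking as candidates the $\widehat g_\lambda$ with $\lambda$ a power of two in $[n^{-4/5},1]$. Estimate the means in $S_1$ symmetrically. The resulting estimator satisfies

$$n(1-R(\widehat\theta))\ge\mathbf E\max_\lambda\Gamma[f_2+1](\widehat g_\lambda)-Cn^{1/5}.$$

Since $n^{1/5}\le\lambda n$, this proves (11) for dyadic $\lambda$. The general case follows because $\Pi_{\lambda'}\le C\Pi_\lambda$ for $\lambda\le\lambda'\le\min(2\lambda,1)$. Averaging $\widehat\theta$ over the random splits removes the randomization and does not increase the risk. □

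**THEOREM 3.** *For every $p>0$ and $1\le V\le n$,*

$$c_p\Psi_p(V/n)\le\varepsilon_n(\mathfrak K(p,V))\le C_p\Psi_p(V/n).$$

*The estimator of Theorem 2 attains the upper bound for all these $p$ and $V$ simultaneously.*

*Proof.* The lower bound is Theorem 1. From (7),

$$\sup_{a>\lambda}a^{1-p}\tau_\lambda(a)\le\begin{cases}\Lambda^{(5-p)/4}\lambda^{-(1+p)/4},&p\le1,\\ \Lambda\lambda^{-p/2},&1\le p\le2,\\ C_p\lambda^{1-p},&p>2.\end{cases}$$

For $\varphi\in\mathfrak K(p,V)$, the integral in (11) is at most $V/p$ times this supremum. Take $\lambda=\min(1,\Psi_p(V/n))$. Then $\lambda\ge(V/n)^{4/5}\ge n^{-4/5}$ and $\Lambda\le\ln(en/V)$. Substitution bounds the remainder in (11) by $C_p\lambda$ in each case. □

**Corollary.** *Let $k(a)$, $a>0$, be a nonincreasing function with values in $[0,\infty]$, and let $\mathfrak K$ consist of all $\varphi\in\mathfrak K_1$ with $\nu(a)\le k(a)$ for every $a$. Then $\varepsilon_n(\mathfrak K)\to0$ if and only if $k(a)$ is finite for every $a>0$.*

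Indeed, if $k$ is finite, then (11) gives $\limsup\varepsilon_n(\mathfrak K)\le C\lambda$ for each fixed $\lambda$. Otherwise Lemma 1 applies.

Inequality (11) also covers shrinkage of arbitrary size. If $\nu\le k$ at all levels, where $1\le k\le n$, then the bound $\int\tau_\lambda\le3\Lambda^{5/4}\lambda^{-1/4}$ gives a remainder of at most $C(k/n)^{4/5}\ln(en/k)$. With $k=2$ this includes linear shrinkage, the garrote, and soft, firm and hard thresholding, for all values of their tuning parameters.

For fixed $V$, Theorem 3 shows that an additive remainder of order $n^{-1/4}$, the power appearing in [1], is attainable uniformly over all populations exactly when $p\le4$. For shrinkage of bounded variation the best remainder has order $(n^{-1}\ln n)^{2/3}$. These results assume independent normal errors of known variance, and we have not tried to make the constants small.
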